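# The Capacity of Modern Hopfield Networks on a Hidden Manifold, Optimized over the Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single pattern capacity of the exponential Hopfield model, defined by the signal-to-noise criterion, for patterns from a hidden manifold model with Gaussian features and aspect ratio $\alpha_D=D/N$. Optimized over the inverse temperature and over all activations of at most linear growth, the capacity exponent is $\log(1/\alpha_D)+O(\log\log(1/\alpha_D))$ as $\alpha_D\to0$, with $N\to\infty$ taken first. The lower bound comes from a smooth, rapidly oscillating activation that depends on $\alpha_D$. For monotone activations the exponent is only $O(\alpha_D\log(1/\alpha_D))$.

## 1 Introduction

The associative memory of Hopfield (1982) holds a number of patterns proportional to its size $N$. Exponential interactions raise this number to $e^{\alpha N}$ (Demircigil et al., 2017; Ramsauer et al., 2021). For the Modern Hopfield Network (MHN) of Ramsauer et al., Lucibello and Mézard (2024) computed the largest load $\alpha_1(\lambda)$ at which a typical pattern is retrieved at inverse temperature $\lambda$. It is unbounded in $\lambda$ for spherical patterns and saturates at $1/2$ for Gaussian ones.

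Achilli et al. (2025) carried this computation over to the Hidden Manifold Model (HMM) of Goldt et al. (2020), using replicas. For linear, ReLU and $\tanh$ activations they found that the capacity saturates in $\lambda$ and falls when the latent dimension $D$ is reduced. Thin manifolds also lower the capacity of the pairwise model (Negri et al., 2023) and of a hetero-associative exponential model (Agliari et al., 2026). George et al. (2025) compute the related collapse time of diffusion models for a given activation. Zhao and Tang (2026) design coordinate-wise feature maps for MHNs and prove that capacity remains exponential. We know of no earlier bound on the HMM capacity that is uniform in the activation.

In this paper we determine how far the choice of activation can raise the threshold of Achilli et al. For small $\delta=\alpha_D$, with the supremum over activations $\sigma$ of at most linear growth, we prove

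$$
\log\frac1\delta-C\;\le\;\sup_{\sigma,\lambda}\alpha_1\;\le\;\log\frac1\delta+3\log\log\frac1\delta+C. \tag{1}
$$

Thus every such activation saturates, but the best saturation level *diverges* as the manifold gets thinner. We also find how much oscillation this requires, which explains the opposite trend seen for monotone activations. The proofs do not use replicas.

Two ideas come from other fields. Boufounos (2012) showed that periodic quantizers of Gaussian measurements locate a vector to exponential accuracy. Our construction makes a scalar product enforce such a localization, one scale at a time. Our upper bound adds constraints one by one to a well separated set, as in the perceptron analyses of Talagrand (2011) and Bolthausen et al. (2022).

## 2 Trimmed overlaps and random constraints

This section gives the two tools behind the upper bound. Throughout, $C$ is an absolute constant that may change between occurrences, and $B(w,t)$ is a closed Euclidean ball. For $x,y\in\mathbb R^N$ put

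$$
H(x,y)=x\cdot(y-x),\qquad H^S(x,y)=\sum_{i\notin S}x_i(y_i-x_i),\qquad H_k=\max_{|S|\le k}H^S .
$$

A pattern $y$ competes with $x$ when $H(x,y)\ge0$. Since $H(x,y)+H(y,x)=-|x-y|^2$, it can happen that neither of two nearby patterns competes with the other. This changes once a few coordinates may be deleted.

**Lemma 1.** *Suppose $x_iy_i\ge0$ for all $i$. Suppose no real number lies in more than $n$ of the closed intervals with endpoints $x_i\ne y_i$, where $1\le n\le N$. If $k\ge2\lceil n(5+\log(N/n))\rceil$, then $H_k(x,y)+H_k(y,x)\ge0$.*

*Proof.* Ignore the coordinates with $x_i=y_i$. We treat the nonnegative and nonpositive coordinates separately, allowing $k'=\lceil n(5+\log(N/n))\rceil$ deletions in each group. By symmetry, consider the first group. If it has at most $k'$ members, delete them all from both sums.

Otherwise let $v_i<V_i$ be the two numbers $x_i,y_i$, and let $d_i=V_i-v_i$. Coordinate $i$ contributes $-V_id_i$ to one sum and $v_id_i$ to the other. Let $S$ hold the $k'$ largest values of $V_id_i$, and delete their negative contributions. What remains is

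$$
\sum_{i\in S}v_id_i-\sum_{i\notin S}d_i^2 .
$$

Rescale so that $\min_{S}V_id_i=1$.

For $i\in S$ we have $V_i\ge1$, so all but $n$ of these coordinates have $v_i\ge1$. For those, $v_id_i\ge\max(d_i,1-d_i^2)\ge1/2$. The first sum is therefore at least $(k'-n)/2$.

For $i\notin S$ we have $d_i\le\min(1,1/V_i)$, so $d_i^2\le\int_{v_i}^{V_i}\min(1,1/v)\,dv$. The coordinates with $V_i\le\sqrt{N/n}$ thus contribute at most $n(1+\frac12\log(N/n))$ to the second sum. The others contribute at most $N\cdot n/N=n$. The total is at most $(k'-n)/2$. ∎

The second tool will restore the deleted coordinates at small cost. It requires no regularity of the activation.

**Lemma 2.** *Let $\sigma$ be Borel, $\theta\in\mathbb R^D$ with $|\theta|\ge1/2$, and $0<t\le2$. Let $\pi$ be a probability measure on $B(\theta,2t)$ that gives mass at most $\epsilon$ to every ball of radius $t/2$. For $f\sim\mathcal N(0,I_D)$ put*

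$$
X=\pi\big\{\theta':\ \sigma(f\cdot\theta)\,[\sigma(f\cdot\theta')-\sigma(f\cdot\theta)]\ge0\big\}.
$$

*Then, with $\nu=1/1024$, every integer $m\ge2$ satisfies $\mathbb P(X\le1/m)\le Cm^{-\nu}+C^m\epsilon$.*

*Proof.* We may assume $m\ge e^{128}$. Draw $\theta+\Delta_1,\dots,\theta+\Delta_m$ independently from $\pi$. Call a sample a hit if it lies in the set defining $X$. Since $(1-1/m)^m\ge1/4$, we have $\mathbb P(X\le1/m)\le4\,\mathbb P(\text{no hit})$.

Let $U_l=\mathrm{span}(\theta,\Delta_1,\dots,\Delta_{l-1})$. The points of $B(0,2t)$ within $t/4$ of $U_l$ are covered by $17^m$ balls of radius $t/2$. So, except with probability $m17^m\epsilon$, each $\Delta_l$ is at distance at least $t/4$ from $U_l$. Fix such samples.

Let $u=f\cdot\theta$ and let $I$ be the cell of the grid $t\mathbb Z$ containing $u$. Define

$$
T(u)=\{v\in I:\sigma(u)(\sigma(v)-\sigma(u))\ge0\}.
$$

This is an upper or lower level set of $\sigma|_I$ at height $\sigma(u)$, or all of $I$. Hence, for $\beta<1$, the points $u$ of a given cell with $|T(u)|\le\beta t$ have Lebesgue measure at most $2\beta t$. The density of $u$ is unimodal and bounded by $1$, so $\mathbb P(|T(u)|\le\beta t)\le2\beta(1+2t)\le10\beta$.

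Given the projection of $f$ on $U_l$, the variable $f\cdot\Delta_l$ is Gaussian with standard deviation in $[t/4,2t]$. Its conditional mean is a centered Gaussian with standard deviation at most $2t$. For $r\ge1$, call $l$ favorable if this mean has modulus at most $rt$. By Markov's inequality, at least $m/2$ indices are favorable, except with probability $4e^{-r^2/8}$.

If $l$ is favorable and $|T(u)|>\beta t$, then $u+f\cdot\Delta_l\in T(u)$ with conditional probability at least $p=\beta e^{-32r^2}/6$, and this gives a hit. Revealing the projections in order, we obtain

$$
\mathbb P(\text{no hit})\le m17^m\epsilon+10\beta+4e^{-r^2/8}+(1-p)^{m/2}.
$$

Take $\beta=m^{-1/4}$ and $r^2=(\log m)/128$, so that $p=m^{-1/2}/6$. ∎

## 3 Modern Hopfield Networks

The network stores $P=\lceil e^{\alpha N}\rceil$ patterns through the energy

$$
E(x)=-\frac1\lambda\log\sum_{\mu=1}^Pe^{\lambda x\cdot\xi^\mu}+\frac12|x|^2 .
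$$

In the HMM, $\xi^\mu=\xi(\theta^\mu)$ with $\xi(\theta)=\sigma(F\theta)$ applied entrywise. The matrix $F\in\mathbb R^{N\times D}$ has independent standard Gaussian entries and rows $F_i$. The latent vectors $\theta^\mu$ are drawn independently from $\gamma=\mathcal N(0,I_D/D)$. Multiplying the maximal density by the volume gives

$$
\gamma(B(w,t))\le(\sqrt e\,t)^D. \tag{2}
$$

An *activation* is a Borel function with $\sup_v|\sigma(v)|/(1+|v|)<\infty$. We let $N\to\infty$ with $D/N\to\delta\in(0,\infty)$ and with $\sigma,\lambda,\alpha$ fixed. "With high probability" (w.h.p.) refers to this limit.

### 3.1 The signal-to-noise criterion

As in Lucibello and Mézard (2024) and Achilli et al. (2025), we compare the signal of $\xi^1$ with the noise from the other patterns:

$$
G_N=\frac{|\xi^1|^2}{N}-\frac1{\lambda N}\log\sum_{\mu\ge2}e^{\lambda\xi^1\cdot\xi^\mu}
=-\frac1{\lambda N}\log\sum_{\mu\ge2}e^{\lambda H(\xi^1,\xi^\mu)} .
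$$

Retrieval *succeeds* if, for some $c>0$, w.h.p. $G_N\ge c$. It *fails* if, for some $c>0$, w.h.p. $G_N\le-c$. The capacity $\alpha_1$ is the supremum of the loads at which retrieval succeeds, or $0$ if there are none.

Success has a direct dynamical meaning. If $0\le\sigma\le1$ and $G_N\ge c$, one step $x\mapsto x-\nabla E(x)$ maps all of $B(\xi^1,c\sqrt N/2)$ into $B(\xi^1,\sqrt Ne^{-\lambda cN/2})$.

Write $\Lambda=\log(e^2+1/\delta)$, and let $\delta_0>0$ be a small absolute constant.

**Theorem 1.** *For each $\delta\le\delta_0$ there are a compactly supported $C^\infty$ activation $\sigma:\mathbb R\to[0,1]$ and a finite $\lambda_0$ such that retrieval succeeds whenever $\lambda\ge\lambda_0$ and $0<\alpha<\log(1/\delta)-C$.*

**Theorem 2.** *For every $\delta>0$, every activation of at most linear growth and every $\lambda>0$, retrieval fails whenever $\alpha>\Lambda+3\log\Lambda+C$.*

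Together these give (1). They also show that capacity need not increase with the latent dimension, even for a fixed activation. The activation of Theorem 1 has capacity at least $\log(1/\delta)-C$ at aspect ratio $\delta$, and at most $C$ at every aspect ratio above $1$.

### 3.2 Patterns from a multiscale activation

We split the neurons into about $1/(2\delta)$ groups with geometrically decreasing activities. Group $j$ tests the latent vector at its own length scale. A competitor can only match $\xi^1$ by passing these tests in order.

**The activation.** Let $R$ be a large and $c_1$ a small absolute constant, both fixed in Appendix A. Then take $\delta_0$ small. Put

$$
L=\lfloor1/(2\delta)\rfloor-3,\qquad \epsilon=1/\log L,\qquad \rho=\epsilon^2 ,
$$

and choose an integer $1\le M\le L-\sqrt L$. Starting from $w_0=5/L$, define for $1\le j\le M$

$$
b_j=L-j+1,\qquad B_j=\lfloor c_1b_j\rfloor,\qquad \tau_j=w_{j-1}/B_j,\qquad w_j=\tau_j/b_j .
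$$

With $\Omega=[1-5L,1+5L)$, let

$$
W_0=[1,1+w_0),\qquad W_j=\Omega\cap\big(1+\tau_j\mathbb Z+[0,w_j)\big),\qquad A_j=W_j\setminus\bigcup_{m<j}W_m .
$$

Our activation is a smoothing of

$$
\sigma_0=\sum_{j=0}^M\rho^j\,\mathbf 1_{A_j}.
$$

Condition on $\theta^1$. Set $\mathbf e=\theta^1/|\theta^1|$, $u_i=F_i\cdot\mathbf e$ and $S_j=\{i:u_i\in A_j\}$. Let $t_j=Rw_j$ and $t_{-1}=\infty$. The following estimates are proved in Appendix A.

**Lemma 3.** *W.h.p. the following hold for all $0\le j\le M$ and all $\Delta$ with $t_j\le|\Delta|\le t_{j-1}$.*

*(a) $2D\le|S_j|\le3D$.*

*(b) At least $\epsilon D$ indices $i\in S_j$ have $u_i+F_i\cdot\Delta\notin W_j$.*

*(c) For $m<j$ and $l>m$, at most $CR^2DL^{-(j-m)/12}$ indices $i\in S_l$ have $u_i+F_i\cdot\Delta\in A_m$.*

*Proof of Theorem 1.* Let $t_j\le|\Delta|\le t_{j-1}$, $x=\sigma_0(F\mathbf e)$ and $y=\sigma_0(F(\mathbf e+\Delta))$. Only indices that start in some $A_l$ and leave it contribute to $H(x,y)$. Each contributes at most $-\rho^{2l}/2$, plus a bonus $\rho^{l+m}$ if it lands in $A_m$ with $m<l$.

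Keep only the losses from $S_j$, which are counted by (b). Bound the bonuses with $m\ge j$ by (a), and those with $m<j$ by (c). This gives

$$
H(x,y)\le D\rho^{2j}\Big[-\frac\epsilon2+6\rho+CR^2\sum_{k\ge1}\big(\rho^{-2}L^{-1/12}\big)^k\Big]\le-\frac\epsilon4D\rho^{2j}.
$$

With $g=\epsilon\rho^{2M}\delta/20$, we conclude that w.h.p. $H(x,y)\le-4gN$ for all $|\Delta|\ge t_M$.

Each $A_j$ is a finite union of intervals of length $w_j$. On each of them, replace $\sigma_0$ by a smooth unimodal bump with a wide plateau at height $\rho^j$. This yields $0\le\sigma\le\sigma_0$ with $\mathbb E[\sigma_0(u_1)^2-\sigma(u_1)^2]\le g$. The replacement cannot increase $x\cdot y$, and w.h.p. it lowers $|x|^2$ by at most $2gN$. Also $|\xi^1-\sigma(F\mathbf e)|=o(\sqrt N)$ in probability, because $\sigma$ is Lipschitz and $|\theta^1|\to1$. Hence w.h.p.

$$
H(\xi^1,\xi(\theta))\le-gN\qquad\text{for every }\theta\notin B(\mathbf e,t_M).
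$$

By (2), w.h.p. no other latent vector lies in this ball, provided that

$$
\alpha<a_M:=\delta\log\frac1{2Rw_M}. \tag{3}
$$

In that case $G_N\ge g-\alpha/\lambda$, and retrieval succeeds for $\lambda\ge2a_M/g$.

Finally take $M=\lfloor L-\sqrt L\rfloor$. Then

$$
\log(1/w_M)\ge2\log\frac{L!}{(L-M)!}-CL\ge2L\log L-CL .
$$

Since $1-8\delta\le2\delta L\le1$, we get $a_M\ge\log(1/\delta)-C$. ∎

**The gain comes from the manifold.** Choose the plateaus to carry more than half of the Gaussian mass of each $A_j$. Consider patterns $\sigma(u^\mu)$ with independent $u^\mu\sim\mathcal N(0,I_N)$, which have the same limiting one-site law but independent entries. Define the sets $S_j$ from $u^1$.

A competitor equals $1$ on all of $S_0\cup S_1$ with probability at least $\delta^{6D}$. It then has $H\ge\frac D2\rho(1-\rho)-6D\rho^4>0$. With independent entries the capacity is therefore at most $6\delta\log(1/\delta)$, which tends to zero.

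### 3.3 Patterns from an arbitrary activation

We now prove Theorem 2 by finding many competitors of $\xi^1$. Set

$$
s=\frac{\min(\delta,1)}\Lambda,\qquad \kappa=\frac{c_0s}\Lambda,\qquad \omega=\kappa\log\frac e\kappa,\qquad q=\Big\lceil\frac{C_0\Lambda}\kappa\Big\rceil .
$$

We have $\kappa\le\omega\le c_0(4+\log(1/c_0))s$. A small absolute $c_0$ thus makes $\omega/s$ as small as needed, and in particular at most $1/10$. A large absolute $C_0$ then gives $\kappa q>4(5+\log q)$. Note that $q\le C\Lambda^3e^\Lambda$, and that at most $e^{\omega N}$ sets $S$ of neurons have $|S|\le\kappa N$.

Cut $\mathbb R$ at $0$ and at the $q$-quantiles of $\sigma(Z)$, where $Z\sim\mathcal N(0,1)$. The cut points and the open intervals they leave form at most $2q+1$ *classes*. Each open class has probability at most $1/q$.

Given $F$, put $\theta$ and $\theta'$ in the same *cell* if $\xi_i(\theta)$ and $\xi_i(\theta')$ share a class for every $i$.

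**Proposition 4.** *Suppose that, for large $N$ and every $F$, at most $e^{hN}$ cells have positive measure. Then retrieval fails for $\alpha>(1+2/\Lambda)h+7s$.*

Theorem 2 follows on taking $h=\log(2q+1)\le\Lambda+3\log\Lambda+C$.

*Proof.* Put $a=(1+2/\Lambda)h+6s$. Call $\theta$ *regular* if $1/2\le|\theta|\le2$ and each open class contains at most $2N/q$ entries of $\xi(\theta)$. Given $\theta^1$, the $F_i\cdot\theta^1$ are independent, and their law tends to $\mathcal N(0,1)$ in total variation as $|\theta^1|\to1$. So $\theta^1$ is regular w.h.p.

Let $1/2\le|\theta|\le2$ and $|S|\le\kappa N$. A *witness* for $(\theta,S)$ consists of $t\in(0,2]$ and a Borel set $A\subset B(\theta,2t)$ such that:

1. $H^S(\xi(\theta),\xi(\theta'))\ge0$ for all $\theta'\in A$;
2. $\gamma(A)\ge e^{-aN}$;
3. $\gamma(A\cap B(w,t/2))\le e^{-sN/2}\gamma(A)$ for all $w$.

These conditions do not involve the rows $F_i$ with $i\in S$.

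**Step 1: witnesses exist.** Fix $F$. Let $\mathcal U$ be a Borel set of regular points in one cell, with $\gamma(\mathcal U)\ge e^{-(h+s)N}$. We claim that, for large $N$, some $\theta\in\mathcal U$ has a witness for some $S$.

We pick a scale as in Frostman's lemma. Let $p_j=\sup_w\gamma(\mathcal U\cap B(w,2^{1-j}))$ for $j\ge0$. Then $p_0=\gamma(\mathcal U)$, and $p_j\le4^D2^{-jD}$ by (2). Since $sN<D$, some $j$ maximizes $2^{jsN}p_j$. For this $j$ we have $p_{j+1}\le2^{-sN}p_j$ and

$$
e^{-(h+s)N}\le2^{jsN}p_j\le4^D2^{-j(D-sN)}.
$$

Since $s\le\delta/\Lambda$ and $\Lambda>2$, the outer inequality gives $js\log2\le2h/\Lambda+4s$ for large $N$. The left inequality then gives $p_j\ge e^{-(a-s)N}$.

Let $t=2^{1-j}$ and choose $\mathcal U'=\mathcal U\cap B(w,t)$ of measure at least $p_j/2$. Lemma 1 applies to the patterns of any two points of $\mathcal U'$, with $n=2N/q$ and $k=\kappa N$. So every pair satisfies $H_{\kappa N}\ge0$ in at least one order. By Fubini's theorem, some $\theta\in\mathcal U'$ satisfies $H_{\kappa N}(\xi(\theta),\xi(\theta'))\ge0$ on a set of $\theta'\in\mathcal U'$ of measure at least $p_j/4$.

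By the pigeonhole principle, a single $S$ works on a subset $A$ with $\gamma(A)\ge e^{-\omega N}p_j/4$. This gives conditions 1 and 2. Condition 3 holds because

$$
p_{j+1}\le4e^{\omega N}2^{-sN}\gamma(A)\le e^{-sN/2}\gamma(A).
$$

**Step 2: restoring the deleted rows.** For a constant $C'$ depending on $\sigma$ and $\delta$, the event

$$
\mathcal R=\Big\{\|F\|\le C'\sqrt N,\ \sum_i(\xi_i^1)^4\le C'N\Big\}
$$

holds w.h.p. Fix $\eta>0$, and let $\mathcal B$ be the event that $\mathcal R$ holds and

$$
\gamma\{\theta:H(\xi^1,\xi(\theta))\ge-\eta N\}<e^{-(a+s)N}.
$$

Fix $S$, $\theta^1$ and the rows outside $S$, and suppose $(\theta^1,S)$ has a witness $(t,A)$. We claim that, integrating over the rows in $S$,

$$
\mathbb P(\mathcal B\mid\theta^1,F_{S^c})\le2e^{-2\omega N}. \tag{4}
$$

Fix a small $\varepsilon>0$ and then a large integer $m$. Start from $A'=A$ and reveal the rows $i\in S$ one at a time. Let $X_i$ be the $\gamma$-fraction of $A'$ on which $\xi^1_i(\xi_i(\theta)-\xi_i^1)\ge0$.

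- If $X_i>1/m$, replace $A'$ by that subset and set $Y_i=\log(1/X_i)$.
- Otherwise skip the row and set $Y_i=0$.

Abort as soon as $\sum Y_i>sN/4$.

Until an abort, $\gamma(A')\ge e^{-sN/4}\gamma(A)$. So Lemma 2 applies to $\gamma(\cdot\mid A')$, whose balls of radius $t/2$ have mass at most $e^{-sN/4}$. For large $N$ it gives

$$
\mathbb P(X_i\le1/m'\mid\text{past})\le C(m')^{-\nu}\qquad\text{for all integers }2\le m'\le m .
$$

Hence $\mathbb E[e^{\nu Y_i/2}\mid\text{past}]\le C$, with $C$ independent of $m$. The probability of an abort is at most $C^{\kappa N}e^{-\nu sN/8}$, which is below $e^{-2\omega N}$ when $c_0$ is small. The probability of skipping $\varepsilon N$ or more rows is at most $2^N(Cm^{-\nu})^{\varepsilon N}$, which is below $e^{-2\omega N}$ when $m$ is large.

Suppose neither occurs. Then $\gamma(A')\ge e^{-(a+s)N}$ at the end. For $\theta\in A'$, the rows that were not skipped make a nonnegative total contribution to $H$. Hölder's inequality on the skipped rows gives

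$$
H(\xi^1,\xi(\theta))\ge-(\varepsilon N)^{1/4}\Big(\sum_i(\xi_i^1)^4\Big)^{1/4}|\xi(\theta)-\xi^1| .
$$

On $\mathcal R$ the last factor is $O(\sqrt N)$, by the linear growth of $\sigma$. The right side is thus at least $-\eta N$ when $\varepsilon$ is small. This proves (4).

**Step 3: conclusion.** Let $\mathcal E_S$ be the event, determined by $(\theta^1,F_{S^c})$, that (4) holds. Let $\mathcal E$ be the union of these events over $|S|\le\kappa N$. A union bound gives $\mathbb P(\mathcal B\cap\mathcal E)\le2e^{-\omega N}$.

For fixed $F$, the regular $\theta^1$ at which $\mathcal E$ fails form a Borel set. By Steps 1 and 2, this set has measure less than $e^{-(h+s)N}$ in each cell, and hence at most $e^{-sN}$ in total. Therefore $\mathbb P(\mathcal B)\to0$.

Let $\alpha>a+s$. Given $F$ and $\theta^1$, the number of $\mu\ge2$ with $H(\xi^1,\xi^\mu)\ge-\eta N$ is binomial. By Chebyshev's inequality it is w.h.p. at least $\frac12e^{(\alpha-a-s)N}$. Thus

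$$
G_N\le\eta-(\alpha-a-s)/\lambda+o(1),
$$

and a small $\eta$ shows that retrieval fails. ∎

## 4 Oscillation and capacity

Say that $\sigma$ has *at most $K$ pieces* if $\mathbb R$ splits into at most $K$ intervals on each of which $\sigma$ is monotone. The three activations of Achilli et al. have $K=1$.

**Theorem 3.** *Let $\delta\le\delta_0$ and $K\ge1$.*

*(i) For every activation with at most $K$ pieces and every $\lambda>0$, retrieval fails when $\alpha>(1+2/\Lambda)\,\delta\log K+C\delta\Lambda$.*

*(ii) Some smooth bounded activation with at most $K$ pieces satisfies, for all large $\lambda$,*

$$
\alpha_1\ge\min\{\delta\log K-C\delta\Lambda,\ \log(1/\delta)-C\}.
$$

*Proof.* (i) The class of $\sigma(v)$ changes at no more than $K(2q+1)$ values of $v$. Up to null sets, the cells are therefore unions of regions cut out by at most $n=NK(2q+1)$ hyperplanes in $\mathbb R^D$. There are at most $\sum_{i\le D}\binom ni\le(en/D)^D$ such regions. Apply Proposition 4 with

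$$
h=\delta\log\big(3K(2q+1)/\delta\big)\le\delta\log K+C\delta\Lambda .
$$

(ii) The activation of Section 3.2 has at most $10L/w_M$ bumps, and so at most $20L/w_M$ pieces. Take the largest allowed $M$ with $20L/w_M\le K$.

If there is none, then $K\le20L^4$ and the claimed bound is negative. If $M=\lfloor L-\sqrt L\rfloor$, use Theorem 1. Otherwise $1/w_M\ge K/(20L^3)$, and (3) gives the claim. ∎

Let $\delta\to0$ with $\log K/\log(1/\delta)\to\infty$. By Theorems 2 and 3, the optimal capacity with $K$ pieces is

$$
(1+o(1))\min\{\delta\log K,\ \log(1/\delta)\}.
$$

For monotone activations, part (i) gives $\alpha_1\le C\delta\log(1/\delta)$ uniformly in $\lambda$. This proves that the capacity vanishes on thin manifolds in the cases studied by Achilli et al. Keeping it bounded away from zero requires $e^{\Omega(1/\delta)}$ pieces.

## 5 Conclusions

We determined the best single pattern capacity of an MHN with HMM patterns, over activations of at most linear growth, up to an additive $O(\log\log(1/\alpha_D))$. A thin manifold lowers the capacity when the activation has few oscillations. With enough oscillations it can instead remove the competitors that independent entries would produce, and the optimum grows as $\log(1/\alpha_D)$.

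The construction needs a very large $\lambda$, and the basins we guarantee are extensive but very small. The upper bound concerns the signal-to-noise criterion and does not exclude approximate recall at higher loads. Whether the $\log\log$ term in (1) is necessary remains open.

## A Estimates for the multiscale activation

We prove Lemma 3. Here $C$ does not depend on $R$ or $c_1$. We take $L$ large enough that $B_j\ge10$ and $b_j\ge\sqrt L\ge R$. Let $\gamma_1$ be the standard Gaussian measure on $\mathbb R$, and let $u\sim\gamma_1$.

**Part (a).** Call the cells of the grid $1+\tau_1\mathbb Z$ inside $\Omega\setminus W_0$ *blocks*. The grids with spacings $\tau_1,w_1,\tau_2,w_2,\dots$ are nested. So, for $v$ uniform in a block, the digits $\lfloor(v-1)/w_j\rfloor\bmod b_j$ are independent and uniform. The set $W_j$ is where digit $j$ vanishes. For $j\ge1$, the set $A_j$ therefore fills a fraction

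$$
\frac1{b_j}\prod_{1\le m<j}\Big(1-\frac1{b_m}\Big)=\frac1L
$$

of each block.

The Gaussian density has total variation less than $1$, so

$$
|L\gamma_1(A_j)-\gamma_1(\Omega\setminus W_0)|\le\tau_1\le\frac1{2L}.
$$

Also $1.1\le L\gamma_1(W_0)\le1.25$. Hence $1-2/L\le L\gamma_1(A_j)\le1.25$ for all $j\ge0$. Since $(1-2/L)/L>1/(L+3)$, this gives $2\delta<\gamma_1(A_j)<3\delta$. The law of large numbers proves (a).

We record two further facts. The Gaussian density varies by at most a factor $C$ on any interval of length $3w_0$ that meets $\Omega$. So, for $l\ge1$ and $\phi\ge0$,

$$
\mathbb E[\phi(u)\mid u\in A_l]\le C\sum_{\text{blocks }I}\gamma_1(I)\cdot\big(\text{average of }\phi\text{ on }I\cap A_l\big). \tag{5}
$$

In particular $\mathbb E[u^2\mid u\in A_l]\le C$, and this also holds for $l=0$. The components of the rows orthogonal to $\mathbf e$ are standard Gaussian and independent of the $u_i$. The usual bound on the norm of a Gaussian matrix then gives, w.h.p.,

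$$
\sum_{i\in S_l}(F_i\cdot\Delta)^2\le CD|\Delta|^2\qquad\text{for all }l\text{ and }\Delta. \tag{6}
$$

**Part (b).** Condition on sets $S_0,\dots,S_M$ satisfying (a), fix $j$, and write $w=w_j$. The rows in $S_j$ are independent copies of $f=u\mathbf e+f^\perp$, with $u$ conditioned on $A_j$. For $j=0$ it suffices to treat $|\Delta|=t_0$, because $W_0$ is an interval.

Let $d(y)=\mathrm{dist}(y,\tau_j\mathbb Z)$ for $j\ge1$, and $d(y)=\min(|y|,Lw)$ for $j=0$. Put $\psi=(1+d/w)^{-2}$ and $r=|\Delta|$. We claim that

$$
\mathbb E\,\psi(f\cdot\Delta)\le
\begin{cases}Cw/r,& j=0,\ \text{ or }\ t_j\le r\le\tau_j,\\ CR/b_j,& j\ge1\ \text{ and }\ \tau_j\le r\le t_{j-1}.\end{cases} \tag{7}
$$

Take $j=0$ and condition on $u\ge1$. Then $f\cdot\Delta$ is Gaussian, and either its standard deviation or the modulus of its mean is at least $r/2$. Its density on $[-r/4,r/4]$ is thus at most $C/r$. The integral of $\psi$ over that interval is at most $2w$, and $\psi\le(4w/r)^2$ outside it. This proves (7) for $j=0$.

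For $j\ge1$, let $\bar\psi(y)=\sup_{|y'-y|\le r\tau_1}\psi(y')$. By (5), $\mathbb E\psi(f\cdot\Delta)\le C\,\mathbb E\bar\psi(rZ)$ with $Z\sim\gamma_1$. The integral of $\bar\psi$ over one period is at most $2w+2r\tau_1$. The density of $rZ$ modulo $\tau_j$ is at most $1/r+1/\tau_j$. Thus

$$
\mathbb E\psi(f\cdot\Delta)\le C(w+r\tau_1)(1/r+1/\tau_j).
$$

Recall that $\tau_1=5/(LB_1)$. If $r\le\tau_j=b_jw$, then $r\tau_1\le w$. If $r\le t_{j-1}=RB_jb_jw$, then $r\tau_1\le5Rw$. This proves (7).

Take a maximal $w$-separated net in the set of $\Delta$ under consideration. It has at most $(1+2r/w)^D$ points of norm at most $r$. Suppose (b) fails at $\Delta$, and let $\Delta'$ be a net point within distance $w$.

A row that stays in $W_j$ has $d(F_i\cdot\Delta)\le w$, and hence

$$
\log\big(1+d(F_i\cdot\Delta')/w\big)\le1+|F_i\cdot(\Delta-\Delta')|/w .
$$

For each of the fewer than $\epsilon D$ other rows, the left side is at most $\log(1+L)$. By (6), Cauchy–Schwarz and $\epsilon=1/\log L$, the sum of the left sides over $S_j$ is at most $CD$. That is,

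$$
\prod_{i\in S_j}\psi(F_i\cdot\Delta')\ge e^{-CD}. \tag{8}
$$

Since $|S_j|\ge2D$ and $\psi\le1$, Markov's inequality bounds the probability of (8) at a fixed $\Delta'$ by $(C\,\mathbb E\psi(f\cdot\Delta'))^{2D}$.

In the first case of (7), the net points with norm in $[2^kt_j,2^{k+1}t_j]$ contribute at most

$$
(5\cdot2^kR)^D\,(C2^{-k}/R)^{2D}\le(C2^{-k}/R)^D .
$$

Fix $R$ so that the sum over $k\ge0$ is at most $2^{1-D}$. In the second case, all net points together contribute at most

$$
(3Rc_1b_j^2)^D\,(CR/b_j)^{2D}\le(CR^3c_1)^D .
$$

Fix $c_1$ so that this is at most $2^{-D}$. A union bound over $j$ proves (b).

**Part (c).** For $l>m$ we have

$$
\mathbb P\big(\mathrm{dist}(u,A_m)\le\beta w_m\mid u\in A_l\big)\le\chi(\beta):=
\begin{cases}C\beta,&0<\beta<1,\\ C\beta/\sqrt L,&\beta\ge1.\end{cases}
$$

For $\beta<1$, the point $u$ must lie in a collar of width $\beta w_m$ next to one of the intervals of length $w_m$ forming $A_m$. The density ratio is bounded, so these collars have total mass at most $C\beta\gamma_1(A_m)\le C\beta\gamma_1(A_l)$.

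For $\beta\ge1$ we use (5). If $m\ge1$, digit $m$ is uniform on its $b_m-1$ nonzero values within $I\cap A_l$, and at most $2\beta+2$ of these values qualify. If $m=0$, the qualifying blocks have total mass at most $C\beta/L$.

An index counted in (c) has either $\mathrm{dist}(u_i,A_m)\le\beta w_m$ or $|F_i\cdot\Delta|>\beta w_m$. By the law of large numbers and (6), for each fixed $\beta$ the count is w.h.p., uniformly in $\Delta$, at most

$$
CD\Big(\chi(\beta)+\frac{t_{j-1}^2}{\beta^2w_m^2}\Big).
$$

Put $k=j-1-m$, so that $t_{j-1}/w_m\le RL^{-k/2}$. For $k=0$, taking $\beta=L^{1/6}$ gives $CR^2DL^{-1/3}$. For $k\ge1$, taking $\beta=L^{-k/6}$ gives $CR^2DL^{-k/6}$. Both are at most $CR^2DL^{-(j-m)/12}$. Only finitely many values of $\beta$ are used, so (c) follows. ∎
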